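# Identification and Inference Under Repeated Historical-Decomposition Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narrative restrictions often state that a structural shock was the 'most important' or the 'overwhelming' contributor to a variable's forecast error in a given period. We ask what a structural vector autoregression can learn from an unlimited number of true statements of this kind. We show that: 1) overwhelming-contributor restrictions never shrink the conditional identified set to the truth, and their exact effect is to move each shock allowed by the narrated signs halfway to a recursively identified shock; 2) most-important-contributor restrictions shrink the set to the truth if and only if there are at least three shocks and the narrated shock has the largest variance share, in which case they recover every shock in the system; 3) in all other cases, the posterior based on the unconditional likelihood overstates the share of the narrated shock with probability approaching one; and 4) the posterior based on the conditional likelihood is consistent throughout, provided that every qualifying episode has some chance of being recorded.

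**JEL classification:** C11, C32, E52

**Keywords:** Conditional identified set, historical decomposition, narrative restrictions, posterior consistency

## 1 Introduction

Historical accounts of macroeconomic events often name a main cause. Antolín-Díaz and Rubio-Ramírez (2018) (AR18) turn such accounts into narrative restrictions (NR) on a structural vector autoregression (SVAR). A shock is the 'most important contributor' to a forecast error if its contribution is larger in absolute value than that of any other shock. It is the 'overwhelming contributor' if its absolute contribution exceeds the sum of the other absolute contributions. Both restrictions are usually imposed together with the sign of the shock.

Giacomini, Kitagawa and Read (2021) (GKR) develop the theory of identification and inference under NR. They show that a model is globally identified when different parameter values make the narrative true on different sets of data. They call the parameter values that satisfy the NR in the observed sample the 'conditional identified set'. They recommend replacing the likelihood of AR18, which conditions on the NR holding, with an unconditional likelihood that is flat on this set. Finally, they conjecture that, under suitable assumptions on how NR arise, the posteriors collapse to the truth as the number of NR grows. Their evidence is a simulation with restrictions on shock signs.

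This paper asks whether a false model can agree with every contributor narrative that is true. Global identification does not rule this out. A historical record lists episodes in which a shock dominated, and is silent about the other periods. Such a record cannot reject a model under which the shock dominates in all of those episodes and in others besides. What matters is therefore whether the sets of data satisfying the narrative are *nested* across parameter values.

We settle this question in every dimension for narratives about one shock and one variable's one-step-ahead forecast error, which is the form used in GKR's application. The overwhelming-contributor sets are always nested. However small the true share of the narrated shock in the forecast error variance, no number of episodes rejects a share of one. For the most-important-contributor restriction there is a sharp threshold, which is our main result. False models are all eventually rejected exactly when there are at least three shocks and the narrated shock is also the most important one on average.

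These results bear on the choice of likelihood. Among the models that survive, the true shock is the one with the smallest variance share. A flat likelihood therefore produces an error of known sign that does not vanish. The conditional likelihood favors parameter values under which the narrative is unlikely. GKR regard this as a distortion, but here it is the feature that delivers consistency.

To our knowledge, the limit of the conditional identified set under contributor restrictions has not been characterized before. The coverage theory in GKR, including its 2023 revision, holds the number of NR fixed. Giacomini, Kitagawa and Read (2022) study information about shock signs. Read (2026) studies the converse problem of what sign restrictions reveal about historical decompositions, and finds that a bivariate supply–demand model always admits an extreme decomposition. Read and Zhu (2026) develop samplers that accommodate contributor restrictions.

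Three of our ideas have antecedents elsewhere. The surviving false shocks are a narrative counterpart of the 'masquerading' shocks of Wolf (2020). The principle that positive examples should favor the smallest hypothesis containing them is the 'size principle' of Tenenbaum and Griffiths (2001). The proof of our main result adapts the trace argument behind Monge's classical theorem on the director sphere of an ellipsoid.

**Outline.** Section 2 gives a bivariate example and Section 3 the general framework. Section 4 contains the identification results. Section 5 compares the two likelihoods. Section 6 draws implications for GKR's application and Section 7 concludes. Proofs are in the appendices.

**Generic notation:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and maximum norms. $\mathbf 1$ is a vector of ones, $x^+=\max\{x,0\}$, and $\mathcal O(n)$ is the set of $n\times n$ orthonormal matrices.

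## 2 Bivariate example

Let $y_t=\Sigma_{tr}Q\varepsilon_t$ with $\varepsilon_t\sim N(0,I_2)$, where the lower-triangular matrix $\Sigma_{tr}$ is known. Write $z_t=\Sigma_{tr}^{-1}y_t$, and let the first column of $Q$ be $(\cos\theta,\sin\theta)'$ with $|\theta|<\pi/2$. The first shock then accounts for a share $\cos^2\theta$ of the variance of the first variable. Suppose the true value is $\theta_0\in(0,\pi/2)$.

Let $H_1$ and $H_2$ be the contributions of the two shocks to the first variable. The narrative that the first shock was positive and dominant says that $H_1+H_2\ge0$ and $H_1-H_2\ge0$, or
$$z_{1t}\ge0,\qquad z_{1t}\cos2\theta+z_{2t}\sin2\theta\ge0 .$$
For $\theta\ge0$, this holds when the polar angle $\psi$ of $z_t$ lies in $[2\theta-\pi/2,\ \pi/2]$. Different values of $\theta$ give different intervals, so GKR's condition for global identification is satisfied. However, the intervals are nested.

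Suppose the narrative is known to hold in $K$ episodes with angles $\psi_1,\dots,\psi_K$. The conditional identified set for $\theta$ is
$$\Big[\tfrac12\max_i\psi_i-\tfrac\pi4,\ \ \tfrac12\min_i\psi_i+\tfrac\pi4\Big],$$
which converges to $[0,\theta_0]$. The truth is at one end. At the other is the recursive model in which the first shock explains everything.

With a uniform prior and the unconditional likelihood, the posterior converges to the uniform distribution on $[0,\theta_0]$. The posterior median of the variance share converges to $(1+\cos\theta_0)/2$, which exceeds one half whatever the truth. A true share of 10 per cent is estimated at 66 per cent.

The conditional likelihood divides by the probability that all $K$ narratives hold, which is $(1/2-|\theta|/\pi)^K$. This pushes the posterior to the correct endpoint $\theta_0$.

## 3 General framework

### 3.1 SVAR and contributions

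Consider a stable SVAR in $n\ge2$ variables, written in orthogonal reduced form:
$$y_t=BX_t+\Sigma_{tr}Q\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,I_n).$$
Here $X_t$ collects lags of $y_t$, initial conditions are fixed, $\Sigma_{tr}$ is lower triangular with positive diagonal, and $Q=(q_1,\dots,q_n)\in\mathcal O(n)$. The reduced-form parameter is $\phi=(B,\Sigma_{tr})$, and $z_t(\phi)=\Sigma_{tr}^{-1}(y_t-BX_t)$.

Order the narrated variable and the narrated shock first, and let $c=(1,0,\dots,0)'$. Define
$$v_j=(c'q_j)\,q_j,\qquad s_j(Q)=\|v_j\|^2 .$$
The vectors $v_j$ are mutually orthogonal and sum to $c$. The standardized one-step-ahead forecast error of the first variable is $c'z_t$. The contribution of shock $j$ to this error is $v_j'z_t$, and its share of the variance is $s_j(Q)$.

We sign each shock so that it does not lower the first variable on impact. The parameter space is then $\mathcal O_+=\{Q\in\mathcal O(n):Q'c\ge0\}$. True values carry a zero, as in $\phi_0$, $Q_0$, $q_j^0$, $v_j^0$ and $s_j^0$. We write $[Q_0]$ for the set of matrices obtained by permuting the last $n-1$ columns of $Q_0$. The narratives cannot distinguish among these relabelings.

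**Assumption 3.1** (all shocks contribute): $s_j^0>0$ for $j=1,\dots,n$.

### 3.2 Narrative restrictions

The first shock is positive and is the most important (MI) or overwhelming (OW) contributor when $z_t$ lies in
$$A_{MI}(Q)=\Big\{z:v_1'z\ge\max_{j\ge2}|v_j'z|\Big\}\quad\text{or}\quad A_{OW}(Q)=\Big\{z:v_1'z\ge\sum_{j\ge2}|v_j'z|\Big\},$$
respectively. We fix one of the two types and write $A(Q)$ for its set. The types coincide when $n=2$. Let $r(Q)$ be the standard normal probability of $A(Q)$.

The historical record consists of dates $t_1<t_2<\cdots$ and shock signs $d_i\in\{-1,1\}$. Let $\tilde z_i(\phi)=d_iz_{t_i}(\phi)$. The conditional identified set based on the first $K$ episodes is
$$\mathcal Q_K(\phi)=\{Q\in\mathcal O_+:\tilde z_i(\phi)\in A(Q),\ i=1,\dots,K\}.$$

### 3.3 Mechanism generating the episodes

**Assumption 3.2** (truthful record with full support): Conditional on the record, the shocks are independent over time with uniformly bounded first moments. The vectors $\tilde z_i(\phi_0)$ have a common density proportional to $\pi(z)e^{-\|z\|^2/2}$, where $0<\pi\le1$ on $A(Q_0)$ and $\pi=0$ elsewhere.

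One example has fixed dates, with the data drawn conditional on the NR holding. In another, a historian independently records each period as a positive episode with probability $\pi(z_t)$ and as a negative episode with probability $\pi(-z_t)$. The function $\pi$ is unknown, and may favor large or clear-cut shocks to any degree. Probability statements below are conditional on the record.

**Assumption 3.3** (reduced form): $\phi_K$ is a possibly random sequence with $K\|\phi_K-\phi_0\|\to0$ in probability.

This covers known $\phi$, as in GKR's simulation. It also covers a $\sqrt T$-consistent estimate or posterior draw from a sample of length $T$, when $K^2/T\to0$. We write $\mathcal Q_K=\mathcal Q_K(\phi_K)$ and maintain Assumptions 3.1–3.3 throughout.

## 4 Identification under repeated NR

### 4.1 The limit set

**Definition 4.1.** The **limit set** is $\mathcal L=\{Q\in\mathcal O_+:A(Q_0)\subseteq A(Q)\}$.

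GKR's criterion for global identification (their Proposition 4.1) concerns the smaller set on which $A(Q)=A(Q_0)$.

**Proposition 4.1.** *Under either type of restriction:*

*(i) Every $Q\in\mathcal L$ satisfies $s_1(Q)\ge s_1^0$, with equality if and only if $q_1=q_1^0$.*

*(ii) $A(Q)=A(Q_0)$ if and only if $Q\in[Q_0]$.*

*(iii) $\mathcal Q_K$ converges in probability to $\mathcal L$ in the Hausdorff distance, and $\Pr(Q\in\mathcal Q_K)\to1$ for each $Q\in\mathcal L$.*

*Proof.* See Appendix A.

By part (ii), the model is always globally identified in GKR's sense, up to labels. By part (iii), the conditional identified set nevertheless converges to $\mathcal L$. The bounds on an impulse response that underlie the robust Bayesian method of Giacomini and Kitagawa (2021) therefore converge to the extremes of that response over $\mathcal L$. It remains to determine when $\mathcal L$ is larger than $[Q_0]$.

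We call $\mathcal L$ **thick** if every neighborhood of $Q_0$ contains a nonempty open subset of $\mathcal O(n)$ that lies in $\mathcal L$. A thick limit set has positive Haar measure. It remains so after adding finitely many traditional sign restrictions that hold strictly at the truth.

### 4.2 Overwhelming-contributor restrictions

For a unit vector $x\neq-c$, let $\operatorname{mid}(x)=(c+x)/\|c+x\|$. This is the midpoint of the arc from $x$ to $c$. The value $q_1=c$ corresponds to recursive identification with the narrated variable ordered first.

**Theorem 4.2.** *Consider the OW restriction.*

*(i) Fix $\phi$ and the data. If $c'\tilde z_i<0$ for some $i\le K$, then $\mathcal Q_K(\phi)$ is empty. If $c'\tilde z_i>0$ for all $i\le K$, the set of first columns of the matrices in $\mathcal Q_K(\phi)$ is*
$$\{\operatorname{mid}(x):\|x\|=1,\ x'\tilde z_i\ge0\text{ for }i=1,\dots,K\}.$$

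*(ii) The set of first columns of the matrices in $\mathcal L$ is*
$$\Big\{\operatorname{mid}(x):\|x\|=1,\ \ |x'q_k^0|\big/\sqrt{s_k^0}\le x'q_1^0\big/\sqrt{s_1^0}\ \text{ for }k=2,\dots,n\Big\},$$
*and $\{s_1(Q):Q\in\mathcal L\}=[s_1^0,1]$.*

*(iii) $\mathcal L$ is thick.*

*Proof.* See Appendix A.

The inequalities $x'\tilde z_i\ge0$ in part (i) are the shock-sign restrictions alone. Adding the word 'overwhelming' therefore takes each shock consistent with the signs and moves it halfway to the recursive shock.

Part (i) also simplifies computation. Normalize the shock to have a unit effect by setting $p=q_1/(c'q_1)$, and let $p_i=\tilde z_i/(c'\tilde z_i)$. Then $x=2p/\|p\|^2-c$, so the admissible values of $p$ are those satisfying
$$c'p=1,\qquad \|p-p_i\|\le\|p_i\|,\quad i=1,\dots,K. \tag{1}$$
This is an intersection of balls. Their centers correspond to the single-episode proxy estimates in Appendix F of GKR. Responses to a unit shock are linear in $p$, as are sign restrictions on them. Their exact bounds are therefore the values of convex programs, although the original restriction is nonsmooth and involves every column of $Q$.

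### 4.3 Most-important-contributor restrictions

**Theorem 4.3.** *Consider the MI restriction. If*
$$n\ge3\quad\text{and}\quad s_1^0\ge\max_{j\ge2}s_j^0, \tag{2}$$
*then $\mathcal L=[Q_0]$. If (2) fails, then $\mathcal L$ is thick.*

*Proof.* See Appendix B.

The result is global and includes ties. Under (2), statements about one shock's role in one variable recover all $n$ shocks up to labels. When (2) fails, they do not even recover the narrated shock. If $s_k^0>s_1^0$, the proof constructs a model in $\mathcal L$ in which shocks $1$ and $k$ have exchanged variance shares. Hence no record of this type can refute the claim that the narrated shock has the largest share.

It may seem odd that the weaker restriction can identify more. On a given list of episodes, OW yields the smaller set. However, an MI record also contains episodes in which the narrated shock only narrowly beat several rivals at once. An OW record omits these episodes, and they are what eliminate the remaining false models.

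### 4.4 Longer windows

Nesting is tied to the use of one-period windows. Let $\Gamma$ be the $n\times(h+1)$ matrix, evaluated at $\phi_0$, for which $\Gamma'q_j$ lists the responses of the first variable to shock $j$ at horizons $0,\dots,h$. Let $V_j=q_jq_j'\Gamma$ and $Z=(z_{t+h},\dots,z_t)$. The contribution of shock $j$ between $t$ and $t+h$ is $\operatorname{tr}(V_j'Z)$. Define $A^h(Q)$ by substituting this for $v_j'z$ in $A(Q)$, so that the narrative gives the sign of the first shock's contribution and asserts its dominance.

**Proposition 4.4.** *Suppose no two of the response paths $\Gamma'q_1^0,\dots,\Gamma'q_n^0$ are proportional. Then, under either type of restriction, $A^h(Q_0)\subseteq A^h(Q)$ implies $Q\in[Q_0]$.*

*Proof.* See Appendix A.

## 5 Posterior inference under repeated NR

### 5.1 Conditional and unconditional likelihoods

Let $\Pi$ be a prior on $\mathcal O_+$ with a density, relative to Haar measure, that is bounded away from zero near $Q_0$. The posteriors for $Q$ given $\phi=\phi_K$ under the unconditional and conditional likelihoods are, respectively,
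$$\Pi_K^u(dQ)\propto1\{Q\in\mathcal Q_K\}\,\Pi(dQ),\qquad \Pi_K^c(dQ)\propto r(Q)^{-K}\,1\{Q\in\mathcal Q_K\}\,\Pi(dQ).$$
Call a posterior consistent if its mass on each neighborhood of $[Q_0]$ converges to one in probability.

**Theorem 5.1.**

*(i) $\Pi_K^u$ is consistent if and only if the restriction is MI and (2) holds.*

*(ii) In every other case, $\Pi_K^u$ converges to $\Pi(\cdot\mid\mathcal L)$ in total variation, in probability. Moreover, for each $\alpha\in(0,1)$ there is $\epsilon>0$ such that the $\alpha$-quantile of $s_1(Q)$ under $\Pi_K^u$ exceeds $s_1^0+\epsilon$ with probability approaching one.*

*(iii) $\Pi_K^c$ is consistent in all cases.*

*(iv) In all cases, the first column of any minimizer of $s_1(Q)$ over $\mathcal Q_K$ converges in probability to $q_1^0$.*

*Proof.* See Appendix A.

Credible sets are known to lie strictly inside identified sets in large samples (Moon and Schorfheide 2012). Whether they miss the truth usually depends on where in the set it lies. Here it always lies at the same edge. In the cases covered by part (ii), every equal-tailed credible interval for the variance share has limiting coverage zero.

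Part (iii) holds even though the conditional likelihood is misspecified when $\pi$ is not constant on $A(Q_0)$. Part (iv) gives a consistent estimator that needs neither a prior nor the probabilities $r(Q)$. It selects the model in which the narrated shock matters least.

### 5.2 Discussion

Parts (iii) and (iv) rely on the positivity of $\pi$. Suppose instead that the historian may ignore some kinds of qualifying episode altogether. For any $Q\in\mathcal L$, the recording rule $\pi$ is then admissible under $Q$, and it generates the same distribution of data and record as under $Q_0$. For any $Q\notin\mathcal L$, some recorded narrative is eventually false. So $\mathcal L$ is exactly the identified set, and GKR's robust bounds cannot be improved in the limit.

The choice between the approaches is thus a choice of assumption about the record. The robust bounds require only that the record is truthful. The conditional likelihood also treats the persistent absence of certain episodes as evidence.

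## 6 Implications for the monetary policy application

GKR, following AR18, impose one-month restrictions on the forecast error of the federal funds rate in a six-variable SVAR. They combine these with the sign restrictions of Uhlig (2005). We do not re-estimate this model, but our results apply to both of its contributor specifications.

The first specification is an OW restriction for October 1979. By (1), its conditional identified set for the unit-effect shock is a ball intersected with linear constraints, so bounds on unit-shock responses can be computed without simulation. Further episodes of this type would not shrink the set to the truth if the sign restrictions hold strictly.

The second specification imposes MI restrictions at eight dates. Again taking the sign restrictions to hold strictly, extending this list would shrink the set to the truth if and only if no other shock explains more of the one-month forecast error variance of the funds rate than the monetary policy shock does.

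## 7 Conclusion

Narratives that record only the occasions on which a shock dominated can reject models that give the shock too small a role. They may never reject models that give it too large a role. This always happens under overwhelming-contributor restrictions. With three or more shocks, it happens under most-important-contributor restrictions exactly when another shock has a larger variance share. In these cases the unconditional likelihood yields a posterior that overstates the shock's importance, while the conditional likelihood and the minimum-share estimator are consistent.

Our posterior results condition on a reduced form that is known or precisely estimated relative to the number of episodes. We have not studied the joint posterior when $K$ is of order $\sqrt T$ or larger. The characterizations of $\mathcal L$ do not depend on this qualification.

## Appendix A: Omitted proofs

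**Generators and coordinates.** We have $A(Q)=\{z:x'z\ge0\text{ for all }x\in\mathcal G(Q)\}$, where the set of *generators* is
$$\mathcal G_{MI}(Q)=\{v_1\pm v_j:j\ge2\},\qquad \mathcal G_{OW}(Q)=\{v_1\pm v_2\pm\dots\pm v_n\}.$$
By Assumption 3.1, $v_1^0,\dots,v_n^0$ is an orthogonal basis. Write $x=(R;\xi)$ when $x=Rv_1^0+\sum_{k\ge2}\xi_kv_k^0$. In these coordinates, put
$$c=(1;\mathbf 1),\qquad v_1=(\mu;m),\qquad v_j=(\tau_j;M_j)\quad(j\ge2),$$
where $M_j=(M_{kj})_{k\ge2}$. Since the $v_j$ sum to $c$,
$$m+\sum_{j\ge2}M_j=\mathbf 1. \tag{A.1}$$

As $z$ ranges over $\mathbb R^n$, so does $(v_1^{0\prime}z,\dots,v_n^{0\prime}z)$. By duality of the sum and maximum norms, the cone $\mathcal C=\{x:x'z\ge0\text{ on }A(Q_0)\}$ is therefore
$$\mathcal C_{MI}=\{(R;\xi):\|\xi\|_1\le R\},\qquad \mathcal C_{OW}=\{(R;\xi):\|\xi\|_\infty\le R\}.$$
Consequently,
$$Q\in\mathcal L\iff\mathcal G(Q)\subseteq\mathcal C. \tag{A.2}$$
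In particular, $\mathcal L$ is compact.

**Proof of Proposition 4.1.** (i) We first show that $\mu\ge1$.

Under OW, and hence also under MI with $n=2$, the vector $2v_1-c$ is a generator of unit length. Its first coordinate is $R=2\mu-1$, and its other coordinates are at most $R$ in absolute value. Thus $1\le R^2\sum_ks_k^0=R^2$, so $\mu\ge1$.

Under MI with $n\ge3$, summing the generators $v_1+v_j$ gives $(n-2)v_1+c\in\mathcal C$. Summing the generators $v_1-v_j$ gives $nv_1-c\in\mathcal C$. Hence
$$(n-2)\mu+1\ge(n-2)\mathbf 1'm+n-1,\qquad n\mu-1\ge n-1-n\mathbf 1'm .$$
Together these give $\mu-1\ge|\mathbf 1'm|\ge0$.

It follows that $s_1(Q)=s_1^0\mu^2+\sum_{k\ge2}s_k^0m_k^2\ge s_1^0$. Equality holds if and only if $v_1=v_1^0$, that is, $q_1=q_1^0$.

(ii) Relabeling clearly preserves $A$. Conversely, suppose $A(Q)=A(Q_0)$. Then $\mathcal G(Q)$ generates the full-dimensional cone $\mathcal C$, so every $v_j$ is nonzero. Applying (i) in both directions gives $v_1=v_1^0$.

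Intersecting $\mathcal C$ with the hyperplane $v_1+v_1^\perp$ shows that $\mathcal G(Q)$ and $\mathcal G(Q_0)$ have the same convex hull. Under MI its vertices are $v_1\pm v_j$. Under OW it is a box with edge vectors $\pm2v_j$. In both cases it determines the set $\{\pm v_j:j\ge2\}$, and $c'v_j>0$ determines the signs. Hence $Q\in[Q_0]$.

(iii) Let $g(Q,z)=\min_{x\in\mathcal G(Q)}x'z$. Write $\tilde z_i=\tilde z_i(\phi_0)$ and $Y_i=\|\tilde z_i\|+\|X_{t_i}\|$. Generators are bounded and Lipschitz in $Q$. So there is a constant $\kappa$ such that, for $\phi$ near $\phi_0$,
$$|g(\tilde Q,\tilde z_i(\phi))-g(Q,\tilde z_i)|\le\kappa\big(\|\tilde Q-Q\|+\|\phi-\phi_0\|\big)Y_i . \tag{A.3}$$

Let $U$ be an open neighborhood of $\mathcal L$. Almost surely, the $\tilde z_i$ are dense in $A(Q_0)$. On this event, each $Q\notin\mathcal L$ has $g(Q,\tilde z_i)<0$ for some $i$. Since $\mathcal O_+\setminus U$ is compact, there are random $I<\infty$ and $\gamma>0$ with $\min_{i\le I}g(Q,\tilde z_i)\le-\gamma$ on $\mathcal O_+\setminus U$. By (A.3),
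$$\Pr(\mathcal Q_K\subseteq U)\to1. \tag{A.4}$$

Now fix $Q\in\mathcal L$. By (i), each generator $x$ is nonzero, and $x'\tilde z_i\ge0$. The density of $\tilde z_i$ is bounded by a multiple of the standard normal density. Also, $\tilde z_i$ is independent of $X_{t_i}$, and $E\|X_{t_i}\|$ is bounded by stability. Thus, for a constant $\kappa_Q$,
$$\Pr(x'\tilde z_i\le\epsilon Y_i)\le\Pr(|x'\tilde z_i|\le2\epsilon\|\tilde z_i\|)+\Pr(|x'\tilde z_i|\le2\epsilon\|X_{t_i}\|)\le\kappa_Q\,\epsilon .$$
By Assumption 3.3, we can choose $\epsilon_K$ with $K\epsilon_K\to0$, $K^2\epsilon_K\to\infty$ and $\|\phi_K-\phi_0\|=o_p(\epsilon_K)$. A union bound shows that, with probability approaching one, $g(Q,\tilde z_i)>\epsilon_KY_i$ for all $i\le K$. By (A.3),
$$\Pr\big(\{\tilde Q\in\mathcal O_+:\|\tilde Q-Q\|\le K^{-2}\}\subseteq\mathcal Q_K\big)\to1. \tag{A.5}$$
Applying (A.5) to a finite net of $\mathcal L$, and using (A.4), gives Hausdorff convergence. ∎

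**Proof of Theorem 4.2.** (i) For every $Q$, both $c$ and the unit vector $x=2v_1-c$ are generators. So $Q\in\mathcal Q_K(\phi)$ requires $c'\tilde z_i\ge0$ and $x'\tilde z_i\ge0$. When $c'\tilde z_i>0$, it follows that $x\ne-c$ and $q_1=\operatorname{mid}(x)$.

Conversely, given such an $x$, set $q_1=\operatorname{mid}(x)$, so that $v_1=(c+x)/2$. If $x\neq c$, set $q_2=(c-x)/\|c-x\|$. Complete $Q$ arbitrarily. Then $v_2=(c-x)/2$ and $v_j=0$ for $j\ge3$. The only generators are $c$ and $x$, so $Q\in\mathcal Q_K(\phi)$.

(ii) We have $c\in\mathcal C$ and $-c\notin\mathcal C$. The same argument, using (A.2), shows that the first columns are the vectors $\operatorname{mid}(x)$ with $x$ a unit vector in $\mathcal C$. This is the stated set. The convex cone $\mathcal C$ contains the arc from $2v_1^0-c$ to $c$. Along this arc the share moves continuously from $s_1^0$ to $1$. Proposition 4.1(i) excludes smaller shares.

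(iii) The generators are $c-2\sum_{j\in J}v_j$ for $J\subseteq\{2,\dots,n\}$. Their coordinates satisfy
$$R-\xi_k=2\sum_{j\in J}(M_{kj}-\tau_j),\qquad R+\xi_k=2-2\sum_{j\in J}(M_{kj}+\tau_j).$$
Hence the following open conditions imply $Q\in\mathcal L$:
$$M_{kj}>\tau_j\ \text{ for all }j,k\ge2,\qquad \sum_{j\ge2}(M_{kj}+\tau_j)^+<1\ \text{ for all }k\ge2. \tag{A.6}$$
Let $Q=Q_0e^{\epsilon\Omega}$, where $\Omega_{k1}=-\Omega_{1k}=1$ for $k\ge2$ and the other entries of $\Omega$ are zero. Then $q_j=q_j^0-\epsilon q_1^0+O(\epsilon^2)$ for $j\ge2$. With $a_j=\sqrt{s_j^0}$, we obtain, up to $O(\epsilon^2)$,
$$\tau_j=-\epsilon a_j/a_1,\qquad M_{jj}=1-\epsilon a_1/a_j,\qquad M_{kj}=0\quad(k\ne j).$$
For all small $\epsilon>0$, this $Q$ is interior to $\mathcal O_+$ and satisfies (A.6). ∎

**Proof of Proposition 4.4.** Use the trace inner product, and define generators from the $V_j$ as before. The matrices $V_1^0,\dots,V_n^0$ are nonzero and orthogonal. The set $A^h(Q_0)$ contains the orthogonal complement of their span. Each generator of $Q$ is nonnegative on this subspace, so it lies in their span. The same is then true of each $V_j$.

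Write $V_j=\sum_{k=1}^nP_{kj}V_k^0$. Since $\sum_jV_j=\Gamma=\sum_kV_k^0$, each row of $P$ sums to one. Row $k$ of $Q_0'V_j$ is $P_{kj}(\Gamma'q_k^0)'$, and $V_j$ has rank at most one. As no two paths are proportional, each column of $P$ has at most one nonzero entry. So $P$ is a permutation matrix.

Finally, $V_1$ is an average of generators, so it is nonnegative on $A^h(Q_0)$. This is false of $V_k^0$ for $k\ge2$. Hence $V_1=V_1^0$, and the sign normalization gives $Q\in[Q_0]$. ∎

**Proof of Theorem 5.1.** (i)–(ii) If $\mathcal L=[Q_0]$, consistency follows from (A.4). By Theorems 4.2 and 4.3, this is the case under MI and (2), and in every other case $\mathcal L$ is thick. Then $\Pi(\mathcal L)>0$.

Since $\mathcal L$ is closed, it has open neighborhoods $U$ with $\Pi(U\setminus\mathcal L)$ arbitrarily small. So (A.4) gives $\Pi(\mathcal Q_K\setminus\mathcal L)\to0$ in probability. By (A.5) and dominated convergence, $E\,\Pi(\mathcal L\setminus\mathcal Q_K)\to0$. Convergence in total variation follows.

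The set $\{Q:q_1=q_1^0\}$ is Haar-null. By Proposition 4.1(i), $\Pi(s_1(Q)\le s_1^0+\epsilon\mid\mathcal L)$ therefore tends to zero as $\epsilon\downarrow0$. This proves the claim about quantiles, and hence inconsistency.

(iii) Let $N$ be an open neighborhood of $[Q_0]$. For $Q\in\mathcal L\setminus N$, Proposition 4.1(ii) shows that $A(Q)$ strictly contains $A(Q_0)$. Both are closed convex sets with nonempty interior, so $r(Q)>r(Q_0)$.

The function $r$ is continuous where $v_1\ne0$, and $\mathcal L\setminus N$ is compact. Hence there are $\rho>1$ and an open neighborhood $U$ of $\mathcal L$ with $r>\rho^2r(Q_0)$ on $U\setminus N$.

For large $K$, we have $r\le\rho\,r(Q_0)$ on the ball of radius $K^{-2}$ around $Q_0$. This ball has prior mass at least a constant times $K^{-n(n-1)}$. By (A.4) and (A.5), with probability approaching one, $\Pi_K^c(N^c)$ is at most a constant times $K^{n(n-1)}\rho^{-K}$, which tends to zero.

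(iv) Fix $\epsilon>0$. By Proposition 4.1(i), the open set $\{Q:\|q_1-q_1^0\|<\epsilon\}\cup\{Q:s_1(Q)>s_1^0\}$ contains $\mathcal L$. With probability approaching one, it contains $\mathcal Q_K$ and $Q_0\in\mathcal Q_K$. A minimizer then has $s_1(Q)\le s_1^0$, and so $\|q_1-q_1^0\|<\epsilon$. ∎

## Appendix B: Proof of Theorem 4.3

We use the coordinates of Appendix A, with $\mathcal C=\mathcal C_{MI}$. The indices $j,k,l$ run over $2,\dots,n$.

### B.1 Thickness when (2) fails

For $n=2$, the claim is Theorem 4.2(iii). Otherwise, relabel so that $s_2^0>s_1^0$. Let $p=v_1^0+v_2^0$, and let $\theta_0\in(\pi/4,\pi/2)$ be the angle between $q_1^0$ and $p$.

Rotate the first two columns of $Q_0$ within their plane, moving $q_1$ toward $p$ until the angle between them is $\theta<\theta_0$. Call the result $Q(\theta)$. Then $v_1+v_2=p$, and $v_j=v_j^0$ for $j\ge3$. The only nonzero coordinates of $v_1$ are
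$$\mu=\frac{\cos\theta\cos(\theta_0-\theta)}{\cos\theta_0},\qquad m_2=\frac{\cos\theta\sin(\theta_0-\theta)}{\sin\theta_0}>0,$$
and $\mu-m_2=\sin2\theta/\sin2\theta_0$.

For $\theta\in(\pi/2-\theta_0,\theta_0)$, we thus have $\mu>m_2+1$. So $v_1\pm v_j$ is interior to $\mathcal C$ for $j\ge3$. The generator $v_1-v_2=2v_1-p$ is also interior, because $|2m_2-1|<2\mu-1$. The remaining generator $p$ is on the boundary of $\mathcal C$. Hence $Q(\theta)\in\mathcal L$. By closedness, $\mathcal L$ also contains $Q(\pi/2-\theta_0)$, at which the first two shares are exchanged.

We now move the last generator into the interior. Let $f$ be a unit vector in $\operatorname{span}(q_1,q_2)$ orthogonal to $p$. It is also orthogonal to $c$. Since $n\ge3$, the vectors $c$ and $p$ are linearly independent. So for $\tilde p\in\operatorname{int}\mathcal C$ near $p$, there is a unit vector $\tilde f$ near $f$ that is orthogonal to $c$ and $\tilde p$.

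Rotate $Q(\theta)$ slightly so that its first two columns span the plane of $\tilde p$ and $\tilde f$. The new $v_1+v_2$ is the projection of $c$ on this plane, which is a positive multiple of $\tilde p$. All generators are now interior to $\mathcal C$, which is an open condition on $Q$. Letting $\theta\uparrow\theta_0$ shows that $\mathcal L$ is thick.

### B.2 Two lemmas

For the rest of this appendix, assume (2) and let $Q\in\mathcal L$. Put $\lambda_k=s_k^0/s_1^0\in(0,1]$. We use the rescaled inner product
$$\langle x,\tilde x\rangle=x'\tilde x/s_1^0=R\tilde R+\sum_k\lambda_k\xi_k\tilde\xi_k .$$
An orthogonal projection $x=(R;\xi)$ of $c$ on a subspace satisfies $\langle x,x\rangle=\langle c,x\rangle$, that is,
$$R(R-1)=\sum_k\lambda_k\xi_k(1-\xi_k). \tag{B.1}$$
This applies to $v_1$, $v_j$ and $v_1+v_j$. By (A.2),
$$\|m+M_j\|_1\le\mu+\tau_j,\qquad \|m-M_j\|_1\le\mu-\tau_j . \tag{B.2}$$
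Averaging these two inequalities gives
$$\sum_k\max\{|m_k|,|M_{kj}|\}\le\mu . \tag{B.3}$$

**Lemma B.1.** *If $(R;\xi)\in\mathcal C$ satisfies (B.1), then $(R-1)^2+\|\xi\|^2\le1$.*

*Proof.* The $l$th term on the right of (B.1) is at most $|\xi_l|$. If $|\xi_k|>1$, the $k$th term is negative, so $R(R-1)\le R-|\xi_k|<R-1$. This says $(R-1)^2<0$, which is impossible.

Hence $|\xi_k|\le1$ for all $k$, and so $\lambda_k\xi_k(1-\xi_k)\le|\xi_k|-\xi_k^2$. Summing gives $R^2-R\le R-\|\xi\|^2$. ∎

**Lemma B.2.** *If $\tau_j\ge0$, then $\|M_j\|\le1$.*

*Proof.* Drop the index $j$, writing $\tau=\tau_j$ and $M_k=M_{kj}$. Lemma B.1, applied to $v_1$ and $v_1+v_j$, gives $\mu\le2$, $|m_k|\le1$ and $|m_k+M_k|\le1$. Define
$$\delta=\mu-1,\quad N_k=\max\{|m_k|,|M_k|\},\quad g_k=\lambda_km_k(1-m_k),\quad e_k=g_k-N_k+M_k^2 .$$
Then $g_k\le N_k$. Also, $\sum_kg_k=\mu\delta$ by (B.1), and $\sum_kN_k\le\mu$ by (B.3). Thus $\sum_ke_k\ge\delta^2-1+\sum_kM_k^2$, and it suffices to show that $\sum_ke_k\le\delta^2$.

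We have $e_k\le0$ in each of the following cases.

- If $|M_k|\le|m_k|$, then $g_k\le|m_k|-m_k^2\le N_k-M_k^2$.
- If $|M_k|>|m_k|$ and $m_k\le0$, then $g_k\le0$. Hence $\mu\delta\le\sum_{l\ne k}N_l\le\mu-|M_k|$, so $|M_k|\le1-\delta^2$. Therefore $N_k-M_k^2\ge0\ge g_k$.
- If $|M_k|>m_k>0$ and $m_k+|M_k|\le1$, then $g_k\le m_k(1-m_k)\le|M_k|(1-|M_k|)$.

In the remaining case, $|M_k|>m_k>0$ and $m_k+|M_k|>1$. Since $m_k+M_k\le1$, we must have $M_k<0$, and so $|m_k-M_k|>1$. By (B.2), $\sum_l|m_l-M_l|\le\mu-\tau\le2$. There is thus at most one such index $k$, and it remains to prove $e_k\le\delta^2$ for it.

Write $\alpha=m_k$, $\beta=-M_k$, $\epsilon=1-\beta$ and $D=\mu-\beta=\delta+\epsilon$. The goal is $g_k\le\delta^2+\beta\epsilon$.

By (B.3), $\sum_{l\ne k}N_l\le D$. By (B.2), $\alpha\le D-\tau$. Applying (B.1) to $v_j$ gives
$$\lambda_k\beta(1+\beta)=\tau(1-\tau)+\sum_{l\ne k}\lambda_lM_l(1-M_l)\le D+\tau .$$
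Multiply the last two inequalities and use $1-\alpha<\beta$ to obtain
$$g_k\le\lambda_k\alpha\beta\le\frac{D^2}{1+\beta}. \tag{B.4}$$
We also have $\mu\delta\le g_k+D$. Together with (B.4) and the Cauchy–Schwarz inequality, this gives
$$\delta^2-\epsilon\le g_k\le\frac{(\delta+\epsilon)^2}{1+\beta}\le\delta^2+\frac{\epsilon^2}{\beta}.$$
Hence $0\le\epsilon+\epsilon^2/\beta=\epsilon/\beta$, so $\epsilon\ge0$.

Suppose first that $\delta\ge\beta-\alpha$. By (B.2), $0<\alpha+\beta-1\le\delta$. So
$$g_k-\beta\epsilon\le\alpha(1-\alpha)-\beta(1-\beta)=(\beta-\alpha)(\alpha+\beta-1)\le\delta^2 .$$

Suppose instead that $\delta<\beta-\alpha$. Then $\delta<2\beta-1$, so $2\delta+\epsilon<3\beta-1\le\beta(1+\beta)$. Thus
$$D^2=\delta^2+\epsilon(2\delta+\epsilon)\le\delta^2+\epsilon\beta(1+\beta),$$
and (B.4) gives $g_k\le\delta^2+\beta\epsilon$. ∎

### B.3 Proof that $Q\in[Q_0]$

**Step 1: a strict inequality.** By (B.3), $\|m\|\le\|m\|_1\le\mu$. Suppose $\|m\|=\mu$. Then $|m_k|=\mu$ for some $k$, and (B.3) forces $m_l=M_{lj}=0$ for all $l\ne k$ and all $j$. Such an $l$ exists because $n\ge3$, and this contradicts (A.1).

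Define $w_k=\lambda_km_k$ and $W=\sum_kw_k$. We have shown that
$$\|w\|\le\|m\|<\mu . \tag{B.5}$$
Let $\nu=\langle v_1,v_1\rangle=\mu^2+w'm$. Since $\nu=\langle c,v_1\rangle$, we also have $\nu=\mu+W$.

**Step 2: two bases of $v_1^\perp$.** The vectors $u_k=v_k^0-(w_k/\mu)v_1^0$ form a basis of $v_1^\perp$, with
$$\langle u_k,u_l\rangle=\lambda_k1\{k=l\}+w_kw_l/\mu^2 .$$
Any vector $(R;\xi)$ in $v_1^\perp$ equals $\sum_k\xi_ku_k$.

The vectors $f_j=\sqrt{s_1^0}\,q_j$ form a second basis of $v_1^\perp$, which is orthonormal for $\langle\cdot,\cdot\rangle$. We have $v_j=b_jf_j$, where $b_j=\langle c,f_j\rangle\ge0$. Define
$$G_j=(\langle u_k,f_j\rangle)_{k},\qquad h_j=\|G_j\|,\qquad \omega_j=m'G_j,\qquad \zeta_j=\mathbf 1'G_j .$$
The $G_j$ are linearly independent, because they collect the inner products between two bases.

Both $v_j$ and $c-v_1$ lie in $v_1^\perp$ and have inner product $b_j$ with $f_j$. Therefore
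$$b_j=M_j'G_j=(\mathbf 1-m)'G_j,\qquad \zeta_j=b_j+\omega_j=(m+M_j)'G_j . \tag{B.6}$$

**Step 3: an inequality for each column.** Lemma B.1 gives $\|m+M_j\|\le1$, so $h_j\ge|\zeta_j|$ by (B.6). We claim that
$$h_j^2-\zeta_j^2\ge|\omega_j|h_j-\omega_j\zeta_j . \tag{B.7}$$
If $\omega_j\ge0$, the left side minus the right side is $(h_j-\zeta_j)(h_j+b_j)\ge0$.

If $\omega_j<0$, the difference is $(h_j+\zeta_j)(h_j-b_j)$, so we need $h_j\ge b_j$. Since $\sum_km_ku_k=v_1-(\nu/\mu)v_1^0$, we have $\omega_j=-(\nu/\mu)\langle v_1^0,f_j\rangle$. Thus $\langle v_1^0,f_j\rangle>0$, and $\tau_j=b_j\langle v_1^0,f_j\rangle\ge0$. Lemma B.2 and (B.6) now give $b_j\le\|M_j\|h_j\le h_j$.

**Step 4: summing over columns.** By Parseval's identity, $\sum_jG_jG_j'$ is the Gram matrix of the $u_k$, namely $\operatorname{diag}(\lambda)+ww'/\mu^2$. Consequently,
$$\sum_j(h_j^2-\zeta_j^2)=\frac{\|w\|^2-W^2}{\mu^2},\qquad \sum_j\omega_jG_j=\frac{\nu}{\mu^2}\,w . \tag{B.8}$$
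The first sum has nonnegative terms, so $\|w\|\ge W$. The second identity gives
$$\sum_j|\omega_j|h_j\ge\frac{\nu\|w\|}{\mu^2},\qquad \sum_j\omega_j\zeta_j=\frac{\nu W}{\mu^2}.$$
Summing (B.7) therefore yields $\|w\|^2-W^2\ge\nu(\|w\|-W)$. As $\nu=\mu+W$, this is
$$(\|w\|-W)(\|w\|-\mu)\ge0 .$$
The first factor is nonnegative, and the second is negative by (B.5). So $\|w\|=W$, and (B.8) gives $h_j=|\zeta_j|$ for every $j$.

**Step 5: the case of equality.** We now have
$$0<h_j=|(m+M_j)'G_j|\le\|m+M_j\|\,h_j\le h_j .$$
Hence $m+M_j$ is a unit vector parallel to $G_j$. By Lemma B.1, $\mu+\tau_j=1$. By (B.2), $\|m+M_j\|_1\le1$, so $m+M_j$ is a coordinate vector up to sign. Equation (B.1) excludes the negative sign.

Since the $G_j$ are linearly independent, distinct $j$ give distinct coordinate vectors. Thus
$$v_1+v_j=v_1^0+v^0_{\sigma(j)}$$
for a permutation $\sigma$ of $\{2,\dots,n\}$. Summing over $j$ gives $(n-2)v_1+c=(n-2)v_1^0+c$. As $n\ge3$, it follows that $v_1=v_1^0$ and $v_j=v^0_{\sigma(j)}$. Hence $Q\in[Q_0]$. ∎
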